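# THE LIMIT OF MULTI-VIEW VOTING ON CLOSE MODEL COMPARISONS WITH SMOOTH GAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Specification-based model selection decides which of two models is better on a task from the signs of a few inner products, called *views*. We determine what voting over views can achieve on close comparisons. We assume that the performance gap is a smooth interaction term with a nonvanishing mixed derivative, plus one free offset for the model pair and one for the task. A tie is drawn uniformly and perturbed to have gap $\pm\gamma$. As $\gamma\to0$, no fixed number of $d$-dimensional views has limiting accuracy above $(1+\kappa_d)/2$. Here $\kappa_d$ is the largest fraction of ties covered by the simple zeros of countably many $C^1$ views of dimension $d$. The bound allows arbitrary Borel encoders and any voting rule, both depending on $\gamma$, and it is approached as the number of views grows. For an item-response model whose increasing analytic link has algebraic degree $D$, we show that $\kappa_d=0$ if $D>\binom{d-1}{2}$ and $\kappa_d=1$ if $d\ge(D+1)^2$. Under the logistic or probit link, the best voting scheme of any fixed size therefore tends to the accuracy of a coin flip, although the models have only three skills. The proof gives no rate of convergence.

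## 1 INTRODUCTION

Choosing between two models is hardest when they perform almost equally well on the task at hand. In the *learnware* paradigm (Zhou, 2016), this choice is made from specifications of the models and the task, without running either model on it. Parameter Vector (PAVE) specifications (Shi et al., 2026) lie in the parameter space of an auxiliary model, and a pairwise decision is the sign of one inner product. Anonymous (2026) found that different auxiliary models fail on different tasks, and improved the rankings by Reference-Guided Multi-Auxiliary Voting (RG-MAV).

The theorem in that work concerns how often similar tasks share a true ordering. It does not bound the accuracy of a view or of a vote. A basic question thus remains: with the best possible views and the best possible voting rule, which comparisons can be decided?

If the gap is continuous on a compact domain, a lookup table settles all comparisons that are far from a tie. The question is therefore about near-ties. Impossibility results there must handle encoders that are discontinuous, use unbounded precision, and are redesigned for each margin. The classical lower-bound methods for inner-product representations give only constant bounds on our main example (Appendix A).

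We answer the question for smooth gaps with additive offsets, in the limit of small margin. Irregular encoders and elaborate voting rules turn out to give no asymptotic benefit. A nearly optimal scheme locates the pair and the task on a grid, and then follows at most one differentiable view. This is a precise sense in which complementarity amounts to pair-specific selection.

We make three contributions:

- We give an exact formula for the limiting accuracy of voting over views of a given dimension, for smooth gaps with additive offsets and nondegenerate interaction (Section 3).
- We show that, in an item-response model, the dimension needed is polynomially related to the algebraic degree of the link. For logistic and probit links, no fixed dimension and number of views keeps an advantage over chance (Section 4).
- We prove the rigidity statement behind both results. Arbitrary views that separate the two sides of the tie surface yield a differentiable view, of no larger dimension, that vanishes on a positive fraction of it (Appendix B).

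## 2 COMPARING MODELS NEAR A TIE

### 2.1 Setup

**Performance gap.** Let $I_1\subset\mathbb R^p$ and $I_2\subset\mathbb R^q$ be closed unit cubes. A model pair has parameters $x=(r,z)\in X=I_1\times[-L,L]$, and a task has parameters $y=(a,b)\in Y=I_2\times[-L,L]$. The first model of the pair leads the second by
$$\Delta(x,y)=g(r,a)+b-z .$$
We take $L=\max|g|+2$.

**Assumption (MI) (Model–task interaction).** The function $g$ is $C^\infty$ near $I_1\times I_2$, and $\partial_{r_1}\partial_{a_1}g$ does not vanish there.

**Near-ties.** The tie surface is $Z=\{(x,y):\Delta(x,y)=0,\ 0\le b\le1\}$, with probability measure $\zeta=dr\,da\,db$. We write $x+\tau=(r,z+\tau)$ and $y+\tau=(a,b+\tau)$, and call these *shifts*. A *comparison of margin* $\gamma\in(0,1]$ is $(x,y+\sigma\gamma)$, where $(x,y)\sim\zeta$ and $\sigma$ is an independent uniform sign. Its correct answer is $\sigma$.

**Views and committees.** A *view* of dimension $d$ is a function $F(x,y)=\langle u(x),v(y)\rangle$ with Borel maps $u:X\to\mathbb R^d$ and $v:Y\to\mathbb R^d$. An $(l,d)$*-committee* answers
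$$\Gamma(\operatorname{sign}F_1,\dots,\operatorname{sign}F_l),$$
where the $F_i$ are views of dimension at most $d$ and $\Gamma:\{-1,0,1\}^l\to\{-1,1\}$ is arbitrary. Let $\operatorname{Acc}_{l,d}(\gamma)$ be the supremum of the accuracy of such committees at margin $\gamma$. Choosing the committee at random cannot increase this value.

### 2.2 Examples

**RG-MAV.** Each auxiliary model supplies a view, in which $u$ is the difference of two normalized model PAVEs and $v$ is the task PAVE. The other inputs to a pairwise RG-MAV decision are signs that depend only on the pair, and the ordering of the signed reference similarities, which depends only on the task. One-dimensional views supply these. With $l$ auxiliaries and $m$ references, the pairwise rule is a committee of $O(lm^2)$ views.

**Item-response scores.** Let $\phi:\mathbb R\to\mathbb R$ be real-analytic with $\phi'>0$, and put
$$g_\phi(r,a)=\alpha\,\phi(\lambda r+\mu),\qquad r\in[0,1],\quad a=(\alpha,\lambda,\mu)\in[1,2]^2\times[0,1].$$
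This satisfies (MI). For a link $\phi$ with values in $(0,1)$, it arises from tasks that mix three item types. Give a model with skills $\theta\in\mathbb R^3$ the score
$$w_1\phi(\lambda\theta_1+\mu)+w_2\phi(\theta_2)+w_3\phi(\theta_3).$$
Fix a small $c>0$. Compare the model $(r,\theta_2,1)$, where $\phi(\theta_2)=\phi(0)-cz$, with the model $(0,0,0)$, using the weights
$$w\propto\Big(c\alpha,\ 1,\ \frac{c\,(b+\alpha\phi(\mu))}{\phi(1)-\phi(0)}\Big).$$
These weights are positive near $Z$, and the score difference is $cw_2\Delta$.

## 3 THEORETICAL ANALYSIS

We first single out the ties that differentiable views can detect, and then show that committees detect no others.

### 3.1 Resolvable ties

**Definition 3.1 (Resolvable fraction).** A view with $u,v\in C^1$ *resolves* a tie $(x,y)$ if $F(x,y)=0$ and $\partial_bF(x,y)\ne0$. Let $Z_d$ be the set of ties resolved by a countable family of $C^1$ views of dimension $d$, with the family chosen to maximize its measure. Put $\kappa_d=\zeta(Z_d)$.

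The maximum is attained because countably many families can be merged. Every $C^1$ view of dimension at most $d$ resolves only a null set outside $Z_d$.

### 3.2 The accuracy of voting

**Theorem 3.2 (Limiting accuracy).** *Assume* (MI). *For all $l,d\ge1$,*
$$\limsup_{\gamma\to0}\operatorname{Acc}_{l,d}(\gamma)\le\frac{1+\kappa_d}{2}.$$
*Conversely, for every $\varepsilon>0$, some fixed committee of views of dimension at most $d$ has accuracy at least $(1+\kappa_d)/2-\varepsilon$ at all sufficiently small margins.*

**Corollary 3.3 (One view or none).** *Assume* (MI). *If $\limsup_{\gamma\to0}\operatorname{Acc}_{l,d}(\gamma)>1/2$ for some $l$, then a single fixed view of dimension $d$ keeps a positive advantage over chance as $\gamma\to0$.*

The proofs are completed in Appendix B.5. We take an ultralimit of the views and cover as much of $Z$ as possible by rectangles on which their signs are constant. On such a rectangle, the committee cannot tell the two sides of a tie apart. Any uncovered part yields a measurable orthogonality relation over an ordered field, possibly containing infinitesimals. Assumption (MI) forces this field to be $\mathbb R$ and the relation to be Lipschitz, which produces a resolving view.

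## 4 ITEM-RESPONSE SCORES: THE ROLE OF ALGEBRAIC DEGREE

Let $\deg\phi$ be the least $D$ such that $R(t,\phi(t))\equiv0$ for a nonzero real polynomial $R$ of degree at most $D$ in each variable. Put $\deg\phi=\infty$ if there is no such polynomial.

**Theorem 4.1 (Dimension and degree).** *Let $\phi$ be real-analytic with $\phi'>0$, let $g=g_\phi$, and let $D=\deg\phi$. Then $\kappa_d=0$ if $D>\binom{d-1}{2}$, and $\kappa_d=1$ if $d\ge(D+1)^2$.*

A nonzero algebraic function cannot decay faster than every power. Hence the logistic and probit links have infinite degree.

**Corollary 4.2 (Chance accuracy).** *Let $g=g_\phi$ with the logistic or probit link. For all $l$ and $d$,*
$$\lim_{\gamma\to0}\operatorname{Acc}_{l,d}(\gamma)=\tfrac12 .$$
*For every $l,d$ and $\varepsilon>0$, there is a finitely supported distribution of untied comparisons on which every $(l,d)$-committee has accuracy at most $1/2+\varepsilon$.*

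The case $l=1$ shows that the planar concept class $\{(r,z):z<\alpha\phi(\lambda r+\mu)+b\}$ has unbounded approximate sign-rank, in the sense of Chornomaz et al. (2025), at every error below $1/2$. The proofs are in Appendix B.6.

## 5 CONCLUSION

For smooth gaps with additive offsets that satisfy (MI), voting over $d$-dimensional views asymptotically decides exactly the fraction of ties that differentiable views of that dimension can cut out. Additional views help by covering different regions. Under logistic or probit item responses there is no such region, so a scheme must grow in size to keep any advantage as comparisons get closer.

## A RELATED WORK

**Sign-rank.** Exact representation by one view is measured by sign-rank (Paturi & Simon, 1986; Forster, 2002). Variants that allow errors are studied by Kamath et al. (2020), Chornomaz et al. (2025), and Bindua et al. (2026). Hatami et al. (2022) showed that the three classical lower-bound methods give only constants when large monochromatic rectangles are always present. The logistic example has such rectangles because it is o-minimal (Basu, 2010).

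**Several views.** Jayaram (2026), Agarwal et al. (2026), and Bun & Juvekar (2026) separate combinations of inner products from a single inner product, on families of growing complexity. Our bounds apply to the combinations themselves, in fixed latent dimension and down to chance accuracy. Exact representation by bounded committees is closely related to trace definability in real closed fields (Walsberg, 2025).

**Sources of the method.** Under a product measure, semialgebraic relations are almost covered by monochromatic rectangles (Alon et al., 2005; Fox et al., 2012). Proposition B.8 is a counterpart for a measure carried by a hypersurface. Our use of ultraproducts follows Elek & Szegedy (2012), and our choice of coordinates is in the spirit of Forster (2002). Deducing regularity from measurability is classical for functional equations (Járai, 2005). Lemma B.4 is the usual commutator loop of sub-Riemannian geometry. Polynomial dependence of jets on the curve through a point is an idea from the theory of planarizations (Timorin, 2012).

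## B THE LIMITING ACCURACY OF COMMITTEES

We first prove an averaging estimate and a rigidity result for orthogonal subspace fields. We then reduce arbitrary views to such fields and deduce the theorems. Assumption (MI) holds throughout.

### B.1 Notation and classical facts

Lebesgue measure is written $|\cdot|$. We regard a set $E\subset Z$ as the edge set of a bipartite graph on $X\sqcup Y$. The neighbors of $x$ have the form $y_x(a)=(a,z-g(r,a))$, so we identify the fiber $E_x$ with a subset of $I_2$. Likewise $E_y\subset I_1$. The *degree* of a vertex is the measure of its fiber. Degrees are at most $1$, and $\zeta=dx\,da=dy\,dr$. We put $E-\tau=\{(x,y):(x+\tau,y+\tau)\in E\}$.

A *Polish field* means a real closed field that is separable, has a positive sequence tending to zero, and is Cauchy complete. The only Archimedean one is $\mathbb R$. Over a real closed field $K$, Euclidean norms, operator norms, and singular values lie in $K$. They obey the usual rules by Tarski's transfer principle.

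**F1. Borel maps.** We use Lusin's theorem for maps into Polish spaces and Jankov–von Neumann measurable selection (Kechris, 1995). A probability kernel into a Polish space is the law of a Borel function of its argument and a uniform variable (Kallenberg, 2002).

**F2. Continuity in measure.** If $S$ is bounded and measurable, and $\Phi_t$ tends to the identity in $C^1$ near its closure, then $|S\setminus\Phi_t^{-1}S|\to0$.

**F3. Differentiation.** A Lipschitz map on a subset of Euclidean space has a Lipschitz extension. The extension is differentiable almost everywhere and agrees with a $C^1$ map off a set of arbitrarily small measure. Approximate derivatives obey the product rule, and the chain rule for composition with smooth maps on the left and local diffeomorphisms on the right. They vanish almost everywhere on the zero set of the function (Federer, 1969).

**F4. Ultraproducts.** Ultrapowers along a nonprincipal ultrafilter on $\mathbb N$ are countably saturated. A Loeb measurable set differs from an internal set by a null set, and can be approximated from inside by internal sets. Keisler's Fubini theorem holds for the Loeb measure of an internal product (Cutland, 2000).

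**F5. Fields.** The residue field of a convex subring of a real closed field is real closed. So is the Cauchy completion of a real closed field (Engler & Prestel, 2005; Scott, 1969).

### B.2 Averaging along ties

Define $\mathcal Rf(y)=1_{[0,1]}(b)\int f(r,g(r,a)+b)\,dr$, so that $\zeta(G\times H)=\langle\mathcal R1_G,1_H\rangle$.

**Lemma B.1 (Two steps spread mass).** *There is a constant $C_0$ with the following properties.*

1. *For every $x=(r,z)$ and Borel $S\subset X$, the set of $(a,r')$ with $(r',z+g(r',a)-g(r,a))\in S$ has measure at most $C_0|S|^{1/3}$.*
2. *The operator $\mathcal R:L^2(X)\to L^2(Y)$ is compact.*
3. *For Borel sets $G$ and $H$, $\zeta(G\times H)\le C_0|G|^{2/3}|H|^{1/2}$.*

*Proof.* Put $h=\partial_{a_1}g(r',a)-\partial_{a_1}g(r,a)$, and let $0<\theta\le1$. By (MI), $|\partial_{r_1'}h|$ is bounded below, so $\{|h|\le\theta\}$ has measure $O(\theta)$.

The map $a_1\mapsto z+g(r',a)-g(r,a)$ has derivative $h$. By Rolle's theorem, the preimages of a given value at which $|h|>\theta$ are $\Omega(\theta)$ apart. The image of Lebesgue measure on $\{|h|>\theta\}$ therefore has density $O(\theta^{-2})$. Taking $\theta=\min(1,|S|^{1/3})$ proves part 1.

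The same division writes $\mathcal R^*\mathcal R$ as an operator of norm $O(\theta)$, by Schur's test, plus an operator with bounded kernel. This proves part 2. Finally, part 1 gives $\|\mathcal R1_G\|_2^2=O(|G|^{4/3})$, and Cauchy–Schwarz gives part 3. □

### B.3 Rigidity of orthogonal subspace fields

Let $K$ be a Polish field. An *orthogonal system* consists of a Borel set $E\subset Z$ of positive measure and Borel families of subspaces $A(x),B(y)\subset K^d$ with $A(x)\perp B(y)$ on $E$. Let $P(x)$ and $Q(y)$ be the orthogonal projections onto these subspaces, so that $Q(y)P(x)=0$ on $E$.

The system is *saturated* if $\dim A$ and $\dim B$ are constant along $E$ and both of the following hold:

- For every $y$, the spaces $A(x)$ over any positive-measure part of $E_y$ span $B(y)^\perp$.
- For every $x$, the spaces $B(y)$ over any positive-measure part of $E_x$ span $A(x)^\perp$.

Saturation passes to positive-measure subsets of $E$.

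**Lemma B.2 (Saturation).** *Every orthogonal system becomes saturated after shrinking $E$ and enlarging $A$ and $B$.*

*Proof.* Among such modifications with constant dimensions, maximize $\dim A+\dim B$. If spanning fails at $y$, some nonzero $w\in B(y)^\perp$ is orthogonal to $A(x)$ on a positive-measure part of $E_y$. This is a Borel condition on $(y,w)$.

If it occurred for a non-null set of $y$, we could select $w(y)$ measurably, adjoin it to $B(y)$, and keep the edges with $A(x)\perp w(y)$. That would contradict maximality. The same argument applies to $x$. Delete the edges at a Borel null set containing the exceptional vertices. □

Given sets $G\subset X$ and $H\subset Y$, an *increment at distance* $\rho$ is a value $\|P(x)-P(x')\|$ with $x,x'\in G$, or $\|Q(y)-Q(y')\|$ with $y,y'\in H$, where the two points are at most $\rho$ apart.

**Lemma B.3 (One increment forces many).** *For a saturated system there are compact sets $G,H$ on which $P,Q$ are continuous, and a Borel set $E'\subset E\cap(G\times H)$ of positive measure, with the following property. There are a real $c>0$, an integer $C_1\ge1$, and $C\in K_{>0}$ such that, for every increment $\iota$ at sufficiently small distance $\rho$, some $|\tau|\le C_1\rho$ satisfies*
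$$\zeta\big\{(x,y)\in E'\cap(E'-\tau):\ C\,\|Q(y)P(x+\tau)\|\ge\iota\big\}\ge c. \tag{1}$$
*If the two points differ by a shift, we may take $\tau$ to be that shift.*

*Proof.* Repeatedly delete all edges at vertices of degree below $m$. The total loss is at most $m(|X|+|Y|)$. Choosing $m$ small, we may thus assume that every non-isolated vertex has degree at least $m$. From now on we ignore isolated vertices.

By saturation, the spaces $B(y_x(a_1)),\dots,B(y_x(a_d))$ span $A(x)^\perp$ for almost every $(a_1,\dots,a_d)\in E_x^d$. So, as $\eta\to0$ in $K$, the tuples admitting a unit $w\in A(x)^\perp$ with all $\|Q(y_x(a_i))w\|<\eta$ have measure tending to zero. Once this measure is at most $(m/10)^d$, every unit $w\in A(x)^\perp$ satisfies
$$|\{a\in E_x:\|Q(y_x(a))w\|<\eta\}|\le m/10 .$$

Fix $\varepsilon>0$. Choose $\eta\le1$ and a compact set $S_0$ of vertices, omitting measure at most $\varepsilon$, on which this bound and its counterpart for $y$ hold. By Lusin's theorem we may also assume that $P$, $Q$, and the indicators of the fibers, as elements of $L^1$, are continuous on $S_0$. Let $S_{j+1}$ consist of the vertices of $S_j$ whose neighbors outside $S_j$ have measure at most $m/10$. By Markov's inequality, $S_5$ omits measure $O_m(\varepsilon)$. Take compact sets $G,H\subset S_5$ that also omit measure $O_m(\varepsilon)$.

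*One step.* Let $x,x'\in S_{j+1}$ be close enough that $|E_x\triangle E_{x'}|\le m/10$. The two projections have equal rank, so there is a unit $e\in A(x')$ for which $w=(I-P(x))e$ has norm $\|P(x)-P(x')\|$. For a set of $a\in E_x\cap E_{x'}$ of measure at least $m/2$, both $y=y_x(a)$ and $y'=y_{x'}(a)$ lie in $S_j$, and $\|Q(y)w\|\ge\eta\|w\|$. Since $Q(y)w=Q(y)e$ and $Q(y')P(x')=0$,
$$\eta\|P(x)-P(x')\|\le\|Q(y)P(x')\|\le\|Q(y)-Q(y')\| .$$
Here $y'=y+\tau$ with $|\tau|\le C_1|x-x'|$. If $x'$ is a shift of $x$, then $\tau$ is the same shift. There is a symmetric step from $Y$ to $X$.

*Iteration.* Starting from the given pair, at most two steps lead to points $x_0,x_0+\tau\in S_3$ with increment at least $\eta^2\iota$. Let $S$ be the set of $x$ with $x,x+\tau\in S_1$ and $\|P(x+\tau)-P(x)\|\ge\eta^4\iota$. Two more steps from $x_0$ reach $S$ for a set of parameters $(a,r')$ of measure at least $m^2/4$. Lemma B.1 then bounds $|S|$ below, independently of $\varepsilon$.

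A fifth step gives edges of $E\cap(E-\tau)$ with $\|Q(y)P(x+\tau)\|\ge\eta^5\iota$. They have measure at least $2c$, with $c>0$ independent of $\varepsilon$. Requiring all four endpoints to lie in $G\cup H$ removes measure $O_m(\varepsilon)$. Take $\varepsilon$ small, $E'=E\cap(G\times H)$, and $C=\eta^{-5}$. □

We keep $G,H,E'$ for the next three lemmas. On the set in (1), we have $\|Q(y)P(x+\tau)\|\le\|P(x+\tau)-P(x)\|$.

**Lemma B.4 (Loop identity).** *For small $\tau$, one can assign to each edge $(x,y)$ points $x_1,y_1$ within $O(\sqrt{|\tau|})$ of $x,y$, in a way that commutes with shifts. Outside a subset of $E'$ whose measure tends to zero with $\tau$, the pairs $(x_1,y)$, $(x_1,y_1)$, and $(x+\tau,y_1)$ lie in $E'$, and*
$$Q(y)P(x+\tau)=\big(Q(y)-Q(y_1)\big)\big(P(x+\tau)-P(x_1)\big). \tag{2}$$

*Proof.* The case $\tau=0$ is trivial. Otherwise put $r'=r+\sqrt{|\tau|}\,e_1$ and $a'=a+he_1$, where $h$ solves
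$$g(r',a)-g(r,a)-g(r',a')+g(r,a')=\tau .$$
The left side is $\sqrt{|\tau|}\,h$ times a smooth nonvanishing function of $(r,a,\sqrt{|\tau|},h)$. The implicit function theorem gives a solution $h(r,a)$ of $C^1$ norm $O(\sqrt{|\tau|})$.

Put $x_1=(r',g(r',a)+b)$ and $y_1=y_{x_1}(a')$. All three listed pairs have gap zero, and as functions of $(x,y)$ they tend to the identity in $C^1$. By F2 they lie in $E'$ outside a set of vanishing measure. When they do, three of the four products on the right of (2) vanish. □

Write $\omega(\rho)\le M$ if every increment at distance $\rho$ is at most $M$.

**Lemma B.5 (Zero slope implies local constancy).** *Suppose that, for every $\delta\in K_{>0}$, we have $\omega(\rho)\le\delta\rho$ for all sufficiently small rational $\rho$. Then $P$ and $Q$ take finitely many values on $G$ and $H$.*

*Proof.* Enlarge $C$ to $\max(2,CC_1)$. There is a rational $c_2>0$ for which the following hold.

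(a) For small $\rho$, if $\omega(\rho)\le M$, then $\omega(c_2\rho^2)\le CM^2$.

(b) For each integer $n\ge2$ and all $\rho$ below a threshold depending on $n$, if $\omega(\rho/n)\le M$, then $\omega(\rho)\le CnM$.

For (a), apply (2) at an edge of the set in (1). For (b), divide the shift in (1) into $C_1n$ equal steps. By F2, some edge of that set has all the intermediate points in $G$, and the triangle inequality applies.

Suppose first that the powers of $C$ have an upper bound $\Lambda\in K$. Then $(2C)^k\le\Lambda$ for all $k$. Iterating (b) with $n=2$ and using uniform continuity shows that all increments at some fixed distance vanish.

Otherwise $C^{-k}\to0$. Choose $n$ large and put $\rho_k=n^{-2^k}/c_2$, so that $\rho_{k+1}=c_2\rho_k^2$. Then
$$\omega(\rho_k)\le C^{-1-2^{k+1}}\,n^{-2^k}.$$
This holds for $k=0$ by hypothesis, and for all $k$ by (a). Fix $j$ such that $\rho^*=n^{-j}/c_2$ is below the threshold in (b). Applying (b) $2^k-j$ times gives $\omega(\rho^*)\le C^{-2^k}$ for all large $k$. So all increments at distance $\rho^*$ vanish. In both cases, compactness finishes the proof. □

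**Lemma B.6 (Lipschitz regularity).** *If $K=\mathbb R$, then $P$ and $Q$ are Lipschitz on $G$ and $H$.*

*Proof.* For $\tau>0$, let $f_\tau(x)=P(x+\tau)-P(x)$ if $x,x+\tau\in G$, and let $f_\tau(x)=0$ otherwise. Let $N(\tau)$ be the supremum of the increments of $P$ and $Q$ between points that differ by the shift $\tau$. By (1), for small $\tau$,
$$N(\tau)\le\frac Cc\int_{E'}\|f_\tau(x)\|\,d\zeta . \tag{3}$$

Put $V(x)=f_\tau(x+\theta)-f_\tau(x)$. We claim that
$$\int_{E'}\|V(x)\|\,d\zeta=o(N(\tau))\qquad\text{as }\theta,\tau\to0. \tag{4}$$
Write (2) with shift $\theta$ at $(x,y)$, with its left side in the form $Q(y)(P(x+\theta)-P(x))$. Subtract it from the same identity at $(x+\tau,y+\tau)$. Both identities hold outside a subset of $E'$ of vanishing measure. The result expresses $Q(y)V(x)$ as a sum of three products. In each product, one factor has norm at most $2N(\tau)$ and the other tends to zero by uniform continuity. Since $\|V\|\le2N(\tau)$ everywhere, $\int_{E'}\|QV\|\,d\zeta=o(N(\tau))$.

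By saturation, $\int_{E'_x}Q(y_x(a))\,da$ is positive definite on $A(x)^\perp$ whenever $x$ has positive degree. Hence $(I-P)V/N(\tau)\to0$ in measure on $E'$, and the same holds for its transpose.

If $P$ and $P+f$ are projections, then $PfP=-Pf^2P$. Apply this at $x$ and at $x+\theta$, and use the continuity of $P$, to get $PVP=o(N(\tau))$. Bounded convergence now proves (4).

Suppose that $N(\tau)/\tau$ is unbounded. By nearly maximizing this ratio over $\tau\ge t$ and letting $t\to0$, we find a sequence $\tau\to0$ with $N(\tau)/\tau\to\infty$ and $N(j\tau)\le2jN(\tau)$ for all integers $j\ge1$. Choose integers $n$ with $n\tau\to0$ and $nN(\tau)\to\infty$. For $x\in G$, telescope between the successive points of the progression $x+j\tau$ that lie in $G$. This gives
$$\Big\|\sum_{j<n}f_\tau(x+j\tau)\Big\|\le1+2N(\tau)\,\#\{j<n:\ x+j\tau\notin G\ \text{or}\ x+(j+1)\tau\notin G\}.$$
Divide by $n$ and integrate. By F2 and (4), $\int_{E'}\|f_\tau\|\,d\zeta=o(N(\tau))$, which contradicts (3). Thus $N(\tau)=O(\tau)$, and (1) extends this bound to all increments. □

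**Proposition B.7 (Rigidity).** *Consider an orthogonal system in $K^d$ with $B(y)\ne0$ on $E$. Suppose that, for each hyperplane $W$, the edges with $A(x)\subset W$ form a null set. Then $K=\mathbb R$, and a $C^1$ view of dimension $d$ resolves a positive-measure subset of $E$. Moreover, after saturation, $(\partial_bQ)P\ne0$ on a set of positive measure.*

*Proof.* Saturation preserves the hypotheses. The conclusion of Lemma B.5 is impossible, because a constant nonzero value of $B$ would place $A$ in a fixed hyperplane.

If $K$ had a positive infinitesimal $t$, uniform continuity would give $\omega(\rho)\le\delta t\le\delta\rho$ for small rational $\rho$. Lemma B.5 would then apply. Hence $K=\mathbb R$.

By Lemma B.6, $P$ and $Q$ extend to Lipschitz matrix functions. On $E'\cap(E'-\tau)$,
$$Q(y)P(x+\tau)=\big(Q(y)-Q(y+\tau)\big)P(x+\tau).$$
If $(\partial_bQ)P=0$ almost everywhere on $E'$, the right side is $o(\tau)$ in measure. Then (1) gives the hypothesis of Lemma B.5, which is impossible.

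So some entry $\langle P(x)e_j,Q(y)e_i\rangle$ vanishes and has nonzero $b$-derivative on a positive-measure subset of $E'$. By F3, we can replace its two factors by $C^1$ maps and retain a positive-measure part of this subset. □

### B.4 Covering unresolvable ties by rectangles

Form the ultrapowers ${}^*\mathbb R$, ${}^*X$, and ${}^*Y$, and give the last two their Loeb measures. A *rectangle* is a product of two measurable sets. "Almost everywhere on a rectangle" refers to the Loeb measure of the product Lebesgue measure.

Let $\hat\zeta$ be the Loeb measure of ${}^*\zeta$, restricted to the $\sigma$-algebra generated by rectangles. For an internal set $G=[G_n]$, let $\bar G$ be the weak ultralimit of $1_{G_n}$. This is the conditional probability of $G$ given the standard part. Since $\mathcal R$ is compact,
$$\hat\zeta(G\times H)=\int_Z\bar G(x)\bar H(y)\,d\zeta . \tag{5}$$
By F4, both (5) and part 3 of Lemma B.1 extend to all rectangles.

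**Proposition B.8 (Covering).** *Let $F$ be an ultraproduct of views of dimension $d$. Countably many rectangles, on each of which $\operatorname{sign}F$ is constant everywhere, cover $\hat\zeta$-almost every pair whose standard part is outside $Z_d$.*

*Proof.* **Step 1: a minimal approximation.** A $k$*-approximation* on a rectangle consists of an internal view $F'=\langle u,v\rangle$ of dimension $k$ and a function $\Theta$ such that
$$|F-F'|\le\Theta\ \text{ everywhere},\qquad \Theta\le4^{-k}|F|\ \text{ almost everywhere}.$$
We require $\Theta$ to be the maximum of finitely many products $f(x)h(y)$ of nonnegative internal functions. The view $F$ is its own $d$-approximation.

Suppose a rectangle has a $1$-approximation. Subdivide it according to the signs of $u$ and $v$. On each piece, $\Theta\le|F'|/3$ almost everywhere. We show that this holds everywhere after null sets are removed from the two sides, so that $\operatorname{sign}F$ is constant.

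If $F'=0$ on the piece, then one factor of each product vanishes almost everywhere. Otherwise, divide by $|F'|$ to reduce to finitely many inequalities $f(x)h(y)\le1/3$. Choose a quantile $t_n$ such that $f\ge t_n$ on at least a $1/n$ fraction of the first side and $f>t_n$ on at most that fraction. Then $t_nh\le1/3$ almost everywhere. So the inequality holds throughout the conull rectangle $\bigcup_n\{f\le t_n\}\times\bigcap_n\{t_nh\le1/3\}$.

Take a countable union of rectangles with $1$-approximations that has maximal $\hat\zeta$-measure. Suppose it misses a set $\Omega$ of positive measure lying over $Z\setminus Z_d$. Let $k\ge2$ be least such that a rectangle with a $k$-approximation $\langle u,v\rangle$ meets $\Omega$ in positive measure, and let $E$ be the intersection. Let $X_E$ and $Y_E$ be the sets where the marginals of $\hat\zeta|_E$ have positive density.

By minimality, $u$ and $v$ lie in any given hyperplane only on null subsets of $X_E$ and $Y_E$. For $T\in GL_k({}^*\mathbb R)$, put
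$$u_T=\frac{Tu}{\|Tu\|},\qquad v_T=\frac{T^{-\top}v}{\|T^{-\top}v\|}.$$
Minimality also excludes the following situation.

(★) A rectangle in $X_E\times Y_E$ meets $E$ in positive measure. On it, $u_T$ or $v_T$ stays within $\eta$ of a fixed hyperplane, and $\eta\le4^{-k}|\langle u_T,v_T\rangle|$ almost everywhere.

Indeed, projecting onto that hyperplane changes $F'$ by at most $\Theta'=\eta\|Tu\|\|T^{-\top}v\|$. This gives a $(k-1)$-approximation with error function $2\max(\Theta,\Theta')$.

**Step 2: propagation.** Call $G\subset X_E$ *invariant* if $1_G(x)=1_H(y)$ almost everywhere on $E$ for some $H\subset Y_E$. The invariant sets form a $\sigma$-algebra. If it had no atom, we could partition $X_E$ into invariant sets $G_i$ of measure at most $\varepsilon$, with disjoint partners $H_i$. Lemma B.1 and Cauchy–Schwarz would give
$$\hat\zeta(E)\le\sum_i\hat\zeta(G_i\times H_i)=O(\varepsilon^{1/6})$$
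for every $\varepsilon>0$. So there is an atom, and we restrict $E$ to it. We may take $X_E$ to be internal.

For $\eta>0$, say that a unit vector field $u$ is $\eta$*-spread* on $G$ if, for every unit $w$, the ratio $|\langle u,w\rangle|/\eta$ is infinite almost everywhere on $G$. Let $G\subset X_E$ and $H\subset Y_E$ be the essentially largest sets on which $u_T$ and $v_T$ are $\eta$-spread.

Suppose that $E\cap(G\times H^c)$ has positive measure. Then $v_T$ is not spread on the set where the $y$-marginal of this intersection has positive density. On a positive-measure part of that set, $v_T$ is therefore within $n\eta$ of a hyperplane, for a standard $n$. By Fubini's theorem this gives (★). The symmetric case is the same, so $G$ is invariant. Thus **if $u_T$ is $\eta$-spread on a set of positive measure, it is $\eta$-spread on $X_E$.**

**Step 3: the field.** Let $\eta_n(T)$ be the largest $\eta\le1$ such that every slab $\{|\langle u_T,w\rangle|<\eta\}$, with $w$ a unit vector, contains at most a $1/n$ fraction of the internal measure of $X_E$. Hyperplanes have infinitesimal measure, so $\eta_n(T)>0$ by transfer of the compactness of the sphere.

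The function $\eta_2$ is internal. We may therefore change coordinates so that $\eta_2(I)\ge\frac12\sup_T\eta_2(T)$. From now on, write $u,v$ for $u_I,v_I$. Put
$$\delta_n=\eta_n(I)/n,\qquad \mathfrak p=\{t:\ |t|\le\delta_n\text{ for every standard }n\ge2\}.$$
Then $\mathfrak p$ is a convex ideal in the ring $\mathcal O$ of finite hyperreals, and it consists of infinitesimals. Its positive elements are exactly the $\eta$ for which $u$ is $\eta$-spread on $X_E$. For every unit $w$,
$$\langle u,w\rangle\notin\mathfrak p\quad\text{almost everywhere on }X_E. \tag{6}$$

We claim that $0<\eta\in\mathfrak p$ implies $\sqrt\eta\in\mathfrak p$. Put $\theta=\eta^{1/8}$, $T_0=I$, and $G_0=X_E$. If $u_{T_j}$ is not $\theta$-spread on $G_j$, choose a unit $w$, a standard $n$, and a positive-measure set $G_{j+1}\subset G_j$ on which $|\langle u_{T_j},w\rangle|\le n\theta$. Let $T_{j+1}$ be $T_j$ followed by stretching the direction $w$ by $1/\theta$.

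Then $\|T_ju\|$ is finite on $G_j$, while $\det T_j=\theta^{-j}$. At $j=8k$ we would have $\|T_j\|\ge1/\eta$. Since $u$ is $\eta$-spread, $\|T_ju\|$ would be infinite almost everywhere. So the process stops earlier, and by Step 2 some $u_T$ is $\theta$-spread on $X_E$.

It follows that $\eta_2(T)\ge2\theta$, and hence $\eta_2(I)\ge\theta$. Let $s_1$ and $s_k$ be the largest and smallest singular values of $T$. On half of $X_E$ we have $\|Tu\|\ge s_1\theta$. There, the component of $u_T$ along the last left singular vector is at most $s_k/(s_1\theta)$ in absolute value. Since $u_T$ is $\theta$-spread, $s_k/s_1\ge\theta^2$. The identity $\langle u,w\rangle=\langle Tu,T^{-\top}w\rangle$ now shows that $u$ is $\theta^3$-spread. As $\theta^3\ge\sqrt\eta$, the claim follows.

Hence $\mathfrak p$ is prime. The residue field $K_1=\mathcal O_{\mathfrak p}/\mathfrak p$ is real closed by F5. The images of the $\delta_n$, which we also call $\delta_n$, are positive and tend to zero. Countable saturation makes $K_1$ complete. Let $\bar u,\bar v$ be the reductions of $u,v$ to $K_1^k$.

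**Step 4: the subspaces.** Call a positive-measure set $G\subset X_E$ $j$*-thick* if there is $\epsilon\in K_1$, $\epsilon>0$, such that, for every subspace $W$ of dimension $j-1$, we have $\operatorname{dist}(\bar u,W)\ge\epsilon$ almost everywhere on $G$. Every such set is $1$-thick.

No set is $k$-thick. If $K_1=\mathbb R$, this follows from compactness of the sphere. Otherwise, multiply a lift of $\epsilon$ by a positive infinitesimal outside $\mathfrak p$. This gives $\eta\notin\mathfrak p$ for which $u$ is $\eta$-spread on $G$, and hence on $X_E$, a contradiction.

Choose a $j$-thick set $G$ with $j$ maximal, so $j<k$. By maximality and exhaustion, for each $n$ the set $G$ splits, up to a null set, into countably many cells of positive measure. On each cell, $\bar u$ is within $\delta_n$ of a $j$-dimensional subspace. Take these partitions to be nested.

Each cell contains $j$ points whose vectors are successively at distance at least $\epsilon$ from the span of the previous ones. So the projections assigned to a point at levels $n\le n'$ differ by $O(\delta_n/\epsilon^j)$. The subspaces therefore converge to a subspace $A(x)$ containing $\bar u(x)$.

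Carry out the same construction for $\bar v$, within the set where the $y$-marginal of $E\cap(G\times{}^*Y)$ has positive density. This gives a set $H$ and subspaces $B(y)\ni\bar v(y)$. We use a common $\epsilon$ on both sides.

We claim that $A(x)\perp B(y)$ almost everywhere on $E\cap(G\times H)$. If not, there is $\beta>0$ in $K_1$ such that, for all large $n$, some product of level-$n$ cells meets $E$ in positive measure and has subspaces $W,W'$ with $\|P_WP_{W'}\|\ge\beta$. For each unit $w$, thickness applied to $W\cap w^\perp$ gives
$$|\langle\bar u,w\rangle|\ge(\epsilon-\delta_n)\|P_Ww\|-\delta_n$$
almost everywhere on the first cell. The analogous bound holds on the second cell.

Apply the second bound with a unit $w\in W$ satisfying $\|P_{W'}w\|\ge\beta$. For large $n$ it gives $\|P_W\bar v\|\ge\epsilon\beta/2$ almost everywhere. Then apply the first bound with $w=\bar v(y)$. By Fubini's theorem, $|\langle\bar u,\bar v\rangle|\ge\epsilon^2\beta/4$ almost everywhere on the product. But $\bar u$ is within $\delta_n$ of the proper subspace $W$. For large $n$, lifting to ${}^*\mathbb R$ gives (★). This proves the claim.

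**Step 5: descent.** Take a countable real closed subfield of $K_1$ that contains every $\delta_n$ and the entries of the projections of all cells. Its closure $K$ is a Polish field over which $A$ and $B$ are defined. Set $A=K^k$ off $G$ and $B=K^k$ off $H$. By (6), $A$ lies in any given hyperplane only on a null set.

By F1, the conditional laws of $A$ and $B$ given the standard parts are represented by Borel maps $A'(x,\xi)$ and $B'(y,\xi')$, with $\xi,\xi'$ uniform on $[0,1]$. By (5), taking $\xi$ and $\xi'$ independent reproduces the joint law under $\hat\zeta$. Hence $A'\perp B'$ on a positive-measure subset of $(Z\setminus Z_d)\times[0,1]^2$.

Treat $\xi$ and $\xi'$ as extra coordinates of $r$ and $a$, which preserves (MI). Proposition B.7 gives a $C^1$ view of dimension $k\le d$ that resolves a positive-measure part of this subset. Fixing $\xi$ and $\xi'$ by Fubini's theorem gives a view that resolves a positive-measure subset of $Z\setminus Z_d$. This contradicts Definition 3.1. □

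### B.5 The accuracy formula

*Proof of Theorem 3.2.* Suppose that $(l,d)$-committees at margins $\gamma_n\to0$ have accuracy at least $(1+\kappa_d)/2+\varepsilon$. Take their ultraproduct. Apply Proposition B.8 to each of its $l$ views, intersect the covers, and approximate from inside by internal sets. We obtain finitely many disjoint internal rectangles, of total $\hat\zeta$-measure at least $1-\kappa_d-\varepsilon$, on each of which the committee is constant.

Given $\sigma$, a comparison of margin $\gamma$ lies in $G\times H$ with probability
$$\int\mathcal R1_G(y)\,1_H(y+\sigma\gamma)\,dy .$$
The functions $\mathcal R1_G$ form a precompact subset of $L^2$. So this probability tends to $\zeta(G\times H)$ uniformly in $G$ and $H$. In the limit, each of our rectangles thus contains both correct answers equally often. The limiting error is at least $(1-\kappa_d-\varepsilon)/2$, a contradiction.

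For the converse, choose $C^1$ views $F_1,\dots,F_n$ and disjoint sets $Z^1,\dots,Z^n\subset Z$ of total measure at least $\kappa_d-\varepsilon/2$, such that $F_i=0$ and $\partial_bF_i>0$ on $Z^i$. Let $Z^0$ be the rest of $Z$. For fine enough grids on $X$ and $Y$, we can label the products of cells by $0,\dots,n$ so that the label gives the correct index outside a set of $\zeta$-measure $\varepsilon/2$.

One-dimensional views identify the cells. Let the committee follow $F_i$ on label $i\ge1$ and answer $+1$ on label $0$. For almost every correctly labeled tie and all sufficiently small $\gamma$, it is right on both sides if $i\ge1$ and on one side if $i=0$. Fatou's lemma gives the bound. □

*Proof of Corollary 3.3.* The theorem gives $\kappa_d>0$. So there are a $C^1$ view $F$ and a product of grid cells in which more than half of the ties satisfy $F=0$ and $\partial_bF>0$. Set $u$ and $v$ to zero outside the two cells, and answer $+1$ when the view is zero. □

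### B.6 Algebraic degree

**Lemma B.9 (Higher derivatives).** *For a saturated system over $\mathbb R$, the maps $P$ and $Q$ have iterated approximate derivatives of all orders, in $z$ and $b$ respectively, at almost every edge.*

*Proof.* Lemma B.6 applies to every positive-measure subset of $E$. Hence the first derivatives $\dot P,\dot Q$ exist almost everywhere, and $\dot QP+Q\dot P=0$ almost everywhere on $E$. Define subspaces of $\mathbb R^{2d}$ by
$$A_1=\{(e,\dot Pe+e'):e,e'\in A\},\qquad B_1=\{(\dot Qf+f',f):f,f'\in B\}.$$
They are orthogonal almost everywhere on $E$.

Over a positive-measure part of $E_y$, the span of the $A_1(x)$ contains $0\oplus B(y)^\perp$ and projects onto $B(y)^\perp$ in the first factor. By a dimension count it equals $B_1(y)^\perp$. The symmetric statement also holds, so the new system is saturated.

The map $(Q,\dot Q)\mapsto B_1$ is a smooth embedding of the tangent bundle of the Grassmannian. So $\dot Q$ is a smooth function of $B_1$, and likewise $\dot P$ is a smooth function of $A_1$. Induction completes the proof. □

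*Proof of Theorem 4.1.* Suppose $D<\infty$. Among the polynomials $R$ in the definition of $D$, choose one of least degree in the second variable. Then the analytic function $\partial_2R(t,\phi(t))$ has isolated zeros. So $R(\lambda r+\mu,(z-b)/\alpha)$ resolves almost every tie. It is a view whose features in $x$ are the $(D+1)^2$ monomials $r^iz^j$ with $0\le i,j\le D$.

Conversely, let $d$ be least with $\kappa_d>0$. We show that $D\le\binom{d-1}{2}$. Take a $C^1$ view of dimension $d$ that resolves a set of positive measure. By minimality, its map $u$ lies in no hyperplane on a positive-measure part of that set. Its map $v$ is nonzero almost everywhere there, by F3.

Apply Proposition B.7 to the lines spanned by $u$ and $v$, and use $Q\dot P=-\dot QP$. We obtain a saturated system on some set $E$, and new maps $u=Pe_j$ and $v=Qe_i$, such that
$$\langle u,v\rangle=0,\qquad\langle\partial_zu,v\rangle\ne0\qquad\text{on }E. \tag{7}$$

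*A formal series for $u$.* By saturation and Fubini's theorem, we can fix $a_1,\dots,a_d$ and shrink $E$ so that $P(x)$ is the projection onto the kernel of $\sum_iQ(a_i,z-g(r,a_i))$. We may also assume that Lemma B.9 applies at all these arguments, and that the nonzero eigenvalues of the sum are bounded below. Then $u(x)$ is a smooth function of the $d$ matrices $Q(a_i,z-g(r,a_i))$.

In this expression, substitute $(r+\rho,z+\xi)$ for $(r,z)$, and replace each $Q(a_i,\cdot)$ by the Taylor series formed from its iterated approximate derivatives. This defines $\hat u_x\in\mathbb R[[\rho,\xi]]^d$, which depends only on $x$. Almost everywhere, $\partial_\xi\hat u_x(0,0)=\partial_zu(x)$.

*Derivatives along ties.* Let $J_k$ be the $k$th iterated approximate derivative of $r\mapsto u(r,g(r,a)+b)$ on $E_y$. The inner maps $r\mapsto b+g(r,a)-g(r,a_i)$ are analytic, so each is constant or has nonzero derivative almost everywhere. The chain rule therefore gives, almost everywhere,
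$$J_k=\frac{d^k}{d\rho^k}\Big|_{\rho=0}\hat u_x\big(\rho,\alpha\psi(\lambda\rho)\big),\qquad \psi(w)=\phi(t+w)-\phi(t),\quad t=\lambda r+\mu .$$
By (7), every $J_k$ is orthogonal to $v(y)$.

Shrink $E$ so that the first index $m$ with $J_m\in\operatorname{span}(J_0,\dots,J_{m-1})$ is constant. Then $m\le d-1$. The coefficients of this dependence are smooth functions of $J_0,\dots,J_m$. Differentiating it shows that every $J_k$ lies in the same span, almost everywhere.

*The polynomial relation.* Fix $x$ and $t$ for which these statements hold on a positive-measure set of $(\alpha,\lambda)$. Each $J_k$ is now a polynomial in $(\alpha,\lambda)$ of degree at most $k$ in each variable. Consider
$$\Pi(\alpha,\lambda,\rho,\xi)=\hat u_x(\rho,\xi)\wedge J_0\wedge\dots\wedge J_{m-1}.$$
It is nonzero by (7), and it has degree at most $D'=\binom m2$ in each of $\alpha$ and $\lambda$. It vanishes after the substitution $\xi=\alpha\psi(\lambda\rho)$, because each coefficient of $\rho$ is then a polynomial that vanishes on a set of positive measure.

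Write a nonzero coordinate of $\Pi$ as $\sum c_{ijkn}\alpha^i\lambda^j\rho^k\xi^n$. After the substitution, collect the terms whose degree in $\alpha$ is $N_1$ and whose degree in $\rho$ exceeds their degree in $\lambda$ by $N_2$. With $w=\lambda\rho$, this gives
$$\sum_{0\le i,j\le D'}c_{i,\,j,\,N_2+j,\,N_1-i}\;w^j\,\psi(w)^{N_1-i}=0,$$
where coefficients with a negative index are zero. For some $N_1,N_2$, the coefficients are not all zero. Dividing by a power of $\psi$ gives a nonzero polynomial relation between $w$ and $\psi(w)$, of degree at most $D'$ in each variable. By analyticity it holds on all of $\mathbb R$. Hence $D\le D'\le\binom{d-1}{2}$. □

*Proof of Corollary 4.2.* Theorems 3.2 and 4.1 give the upper bound, and a constant answer has accuracy $1/2$.

For the finite statement, fix $\gamma$ with $\operatorname{Acc}_{l,d}(\gamma)\le1/2+\varepsilon$. Round pairs and tasks to finite grids so fine that $\Delta$ changes by less than $\gamma$. Rounding preserves the correct answers. Every committee on the grids extends to a piecewise constant committee on $X\times Y$, so the rounded distribution has the required property. □

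### B.7 Interpretation and scope

The results concern pairwise decisions and the uniform measure on ties. They do not cover gaps without the additive offsets, or Copeland aggregation over a growing pool of candidates.

The size of the committee is fixed before the margin tends to zero, and this order matters. For $g_\phi$, polynomial approximation in $r$ gives a single view of dimension $O(\log(1/\gamma))$ that is always correct at margin $\gamma$. Corollary 4.2 shows that some growth is necessary for any constant advantage over chance. The optimal rate of growth remains open.
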